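\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand\E{\mathbb E}
\newcommand\pr{\mathbb P}
\newcommand\eul{\mathrm e}
\newcommand\eps{\varepsilon}
\newcommand\cP{\mathcal P}
\newcommand\dc{d_{\mathrm{cond}}(n,k)}
\newcommand\dk{d_{k,\mathrm{cond}}}
\newcommand\prc{\pi^{\mathrm{rc}}}
\newcommand\ppl{\pi^{\mathrm{pl}}}
\newcommand\pun{\pi^{\mathrm{un}}}
\newcommand\dtv{d_{\mathrm{TV}}}
\newcommand\tQ{\widetilde Q}
\newcommand\tT{\widetilde T}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title{Counting and planting colourings with a growing number of colours}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
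Let $Z$ be the number of $k$-colourings of the random graph $G(n,m)$ of average degree $d=2m/n$.
For a fixed large $k$ and a fixed $d$ below the condensation threshold, Bapst, Coja-Oghlan and Efthymiou proved that $\ln Z-\ln\E Z$ is bounded in probability.
We treat every diverging number of colours $k=o(n/\ln^2n)$.
We identify a threshold $\dc$, equal to $(2k-1)\ln k-2\ln2+o(1)$ if $k=o(\sqrt n/\ln n)$, such that for any fixed $\eps>0$ we have $Z\sim\E Z$ w.h.p.\ if $d\le\dc-\eps$, and $Z=o(\E Z)$ w.h.p.\ if $d\ge\dc+\eps$.
For $k\le d\le\dc-\eps$ we show that $\ln Z-\ln\E Z$ is asymptotically normal with the vanishing variance $d^3/(6k^4)$.
The order $n/\ln^2n$ cannot be improved.
As an application, for $d\le\dc-\eps$ a random colouring of the random graph is within total variation distance $o(1)$ of a suitably weighted planted model.
\end{abstract}

\maketitle

\section{Introduction}

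\subsection{Background and motivation}
Write $G(n,m)$ for a uniformly random graph with vertex set $[n]$ and $m$ edges.
Put $d=2m/n$, and let $Z=Z_k(G(n,m))$ be the number of proper colourings $\sigma:[n]\to[k]$ of this graph.
If $k$ and $d$ stay constant as $n\to\infty$, then the behaviour of $Z$ changes at the \emph{condensation threshold} $\dk$, beyond which $Z$ is exponentially smaller than its mean.
This threshold was located in~\cite{Cond} for large $k$ and in~\cite{CKPZ} for all $k\ge3$.
As $k\to\infty$ it equals $(2k-1)\ln k-2\ln2+o(1)$.

The main theorem of Bapst, Coja-Oghlan and Efthymiou~\cite{BCE} says that
\begin{equation}\label{eqBCE}
\lim_{\omega\to\infty}\lim_{n\to\infty}\pr\left[|\ln Z-\ln\E Z|\le\omega\right]=1
\end{equation}
for constant $k\ge3$ and $d\le2(k-1)\ln(k-1)$, and for all constant $d<\dk$ if the constant $k$ is large enough.
They also show that for constant $k$ and $d$ the fluctuations of $\ln Z$ do not vanish.
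Rassmann~\cite{Rassmann} found the limiting distribution in the same range.
Coja-Oghlan, Kapetanopoulos and M\"uller~\cite{CKM}, working with the binomial random graph, obtained it for every constant $k\ge3$ and $d<\dk$.

These results concern bounded degrees only.
Once $d\to\infty$, about $d/(2\ln d)$ colours are needed, so $k$ has to grow as well.
The proof of~\eqref{eqBCE} does not allow for this, because it applies Laplace's method to a $k\times k$ overlap matrix of fixed dimension.
For $k>\sqrt n$ that matrix has more entries than the graph has vertices.
In this paper we prove~\eqref{eqBCE}, in a stronger form, for all diverging $k=o(n/\ln^2n)$ and all $d$ up to within an arbitrarily small constant of the threshold at which it fails.

\subsection{Planting}
A main use of~\eqref{eqBCE} is to compare distributions on the set of pairs $(G,\sigma)$, where $G$ has $m$ edges and $\sigma$ is a $k$-colouring of $G$.
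In the \emph{random colouring model} $\prc$ one draws $G(n,m)$ given $Z>0$, and then a uniformly random colouring of it.
In the \emph{planted model} $\ppl$ of~\cite{Barriers,BCE} one first draws $\sigma$ uniformly from the maps with at least $m$ bichromatic pairs, and then $m$ of these pairs as edges.
It is shown in~\cite{BCE} that $\prc$ is contiguous with respect to $\ppl$ in the range of~\eqref{eqBCE}.

For growing $k$ the first step of the planted model needs to be adjusted.
Let $N=\binom n2$ and let $F(\sigma)$ be the number of monochromatic pairs under $\sigma$.
\begin{description}
\item[UN1] Draw $\sigma:[n]\to[k]$ with probability proportional to $\binom{N-F(\sigma)}m$.
\item[UN2] Let $G$ consist of $m$ distinct bichromatic pairs, chosen uniformly.
\end{description}
The result is the uniform distribution $\pun$ on all pairs $(G,\sigma)$.
It differs from $\ppl$ only in the law of the colour class sizes.

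\subsection{Results}
From now on $k$ and $m$ may depend on $n$. Define
\[
\dc=\frac2n\max\left\{m:\ \E Z_k(G(n,m))\ge k!\,2^{n/k}\right\}.
\]
For $k\to\infty$ with $k=o(n/\ln n)$, a first moment calculation gives
\begin{equation}\label{eqdc}
\dc=(2k-1)\ln k-2\ln2+O\left(\frac{\ln k}k+\frac{k^2\ln^2k}n\right).
\end{equation}
In particular, $\dc=\dk+o(1)$ if $k=o(\sqrt n/\ln n)$.

\begin{theorem}\label{Thm_conc}
Fix $\eps>0$ and suppose that $k\to\infty$ and $k=o(n/\ln^2n)$.
\begin{enumerate}
\item If $d\le\dc-\eps$, then
\[
\E\left|\frac Z{\E Z}-1\right|=O\left(\frac{(d+k)^{3/2}}{k^2}\right)=o(1).
\]
Hence $\ln Z-\ln\E Z$ tends to $0$ in probability.
\item If $d\ge\dc+\eps$, then $\pr[Z>\delta\,\E Z]=o(1)$ for every fixed $\delta>0$.
\end{enumerate}
\end{theorem}

For $d\ge k$ we also determine the fluctuations. Let $T$ be the number of triangles in $G(n,m)$.

\begin{theorem}\label{Thm_clt}
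Fix $\eps>0$ and suppose that $k\to\infty$, $k=o(n/\ln^2n)$ and $k\le d\le\dc-\eps$. Then
\[
\E\left|\frac Z{\E Z}-1+\frac{T-\E T}{k^2}\right|=o\left(\frac{d^{3/2}}{k^2}\right),
\]
and $\sqrt{6k^4/d^3}\,(\ln Z-\ln\E Z)$ converges in distribution to a standard normal variable.
\end{theorem}

As a consequence, contiguity improves to convergence in total variation, provided that $\pun$ is used.

\begin{theorem}\label{Thm_tv}
Fix $\eps>0$ and suppose that $k\to\infty$, $k=o(n/\ln^2n)$ and $d\le\dc-\eps$.
Then $\dtv(\prc,\pun)=o(1)$. If in addition $d\ge k$, then
\[
\dtv(\prc,\pun)\sim\sqrt{\frac{d^3}{12\pi k^4}}.
\]
If in addition $d/k\to\infty$, then $\dtv(\prc,\ppl)=1-o(1)$.
\end{theorem}

Finally, the order $n/\ln^2n$ in Theorem~\ref{Thm_conc} is optimal.

\begin{proposition}\label{Prop_range}
Suppose that $n/\ln^2n=o(k)$, $k=o(n/\ln n)$ and $d=\dc+O(1)$.
Then $\pr[Z>\delta\,\E Z]=o(1)$ for every fixed $\delta>0$.
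\end{proposition}

We make no claim about the window $d=\dc+o(1)$ in Theorem~\ref{Thm_conc}, about the limit law for $d<k$, or about $k$ of order exactly $n/\ln^2n$.

\subsection{Discussion and related work}
For constant $k$ the second moment of the number of colourings was analysed by Achlioptas and Naor~\cite{AN} and by Coja-Oghlan and Vilenchik~\cite{CV}.
From~\cite{CV} we take the idea of counting only ``tame'' colourings, which are separated from the others and lie in small clusters.
The observation that a cluster has about $2^{n/k}$ elements is also from there.
Deducing an upper bound on $Z$ from a large planted cluster follows~\cite{Cond}.

For growing degrees the second moment method has been used to locate the chromatic number.
Coja-Oghlan, Panagiotou and Steger~\cite{CPS} confine it to three explicit values for $d\le n^{1/4-\Omega(1)}$.
Heckel~\cite{Heckel} and Heckel and Panagiotou~\cite{HP} treat dense graphs.
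As in~\cite{Heckel,HP}, we fix the class sizes and sort pairs of colourings by their large overlaps.
Chin, Mossel, Sohn and Wein~\cite{CMSW} study block models with a growing number of communities, but their information-theoretic results concern the assortative case.
We are not aware of an earlier result that determines $Z$ up to a constant factor for growing $k$ and $d$ near $2k\ln k$.

In place of Laplace's method and small subgraph conditioning, we expand a likelihood ratio in signed subgraph counts.
Such expansions go back to Janson~\cite{Janson}; see~\cite{Banerjee,HS} for their use in block models.
We evaluate the terms with $O(\ln^2k)$ edges directly.
The remaining terms can then be discarded by means of an exponential moment bound that may lose a factor $\exp(O(\ln^2k))$.
A related comparison between low-degree terms and small overlaps appears in~\cite{FP}.
The main work here is to make both steps uniform in the ratio $k^2/n$.

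\subsection{Preliminaries and notation}
Unless stated otherwise, $\eps>0$ is fixed, $k\to\infty$, $k=o(n/\ln^2n)$, and $n$ is large. We put
\[
s=n/k,\qquad h=\lfloor24s/\ln k\rfloor .
\]
Thus $\ln^2n=o(s)$, and $\exp(-\Omega(s/\ln k))=n^{-\omega(1)}$.
Implicit constants may depend on $\eps$.
We write $(x)_r$ for the falling factorial and $\E[X;\mathcal A]$ for $\E[X\mathbf 1_{\mathcal A}]$, and we set $0^0=1$.
Apart from standard estimates such as the Chernoff bound, we use two known results.

\begin{theorem}[\cite{Janson}; see also {\cite[Chapter~6]{JLR}}]\label{Thm_Janson}
If $d\to\infty$ and $d=o(n)$, then $(T-\E T)/\sqrt{d^3/6}$ converges in distribution to a standard normal variable.
\end{theorem}

For a function $f$ of a uniformly random permutation $\pi$ of $[n]$, let $f^{uv}(\pi)=f(\pi\circ(u\,v))$.
Let $\Ent(X)=\E[X\ln X]-\E X\ln\E X$.

\begin{theorem}[\cite{GQ,BT}]\label{Thm_LSI}
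There is an absolute constant $C_0$ such that for all $n$ and all real functions $f$,
\[
\Ent(\eul^f)\le\frac{C_0}n\sum_{u,v}\E\left[(f-f^{uv})(\eul^f-\eul^{f^{uv}})\right].
\]
\end{theorem}

By an argument of Bobkov and G\"otze~\cite{BG}, Theorem~\ref{Thm_LSI} implies
\begin{equation}\label{eqBG}
\E\eul^{f-\E f}\le\E\eul^{2V},\qquad\text{where }V=\frac{C_0}n\sum_{u,v}(f-f^{uv})^2.
\end{equation}
Indeed, let $0<\lambda\le1$. The theorem and the variational formula for the entropy give
\[
\Ent(\eul^{\lambda f})\le\lambda^2\E[\eul^{\lambda f}V]\le\tfrac12\lambda^2\left(\Ent(\eul^{\lambda f})+\E\eul^{\lambda f}\ln\E\eul^{2V}\right).
\]
So the derivative of $\lambda^{-1}\ln\E\eul^{\lambda f}$, which equals $\Ent(\eul^{\lambda f})/(\lambda^2\E\eul^{\lambda f})$, is at most $\ln\E\eul^{2V}$.
Integrating over $(0,1]$ gives~\eqref{eqBG}.

\section{Outline of the proof}\label{Sec_outline}

The \emph{profile} of $\sigma:[n]\to[k]$ is the multiset $a=\{a_1,\ldots,a_k\}$ of its class sizes.
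Let $Z_a$ count the colourings of $G(n,m)$ with profile $a$, and put $\nu(a)=\E Z_a/\E Z$.
Thus $\nu$ is the law of the profile under $\pun$.
Call $a$ \emph{balanced} if
\[
|a_i-s|\le\Delta\quad\text{for all }i,\qquad\text{where }\Delta=8\sqrt{\frac{n\ln k}{d+k}}.
\]
Note that $\Delta\le8\sqrt{s\ln k}=o(s)$.
The following is proved in Section~\ref{Sec_first}, together with~\eqref{eqdc}.

\begin{proposition}\label{Prop_first}
\begin{enumerate}
\item If $d\le3k\ln k$, then $\ln\E Z=n\ln k+m\ln(1-1/k)+O(k\ln^2k)$. Moreover, $\dc<3k\ln k$.
\item If $d\le\dc-\eps$, then $\E Z\ge k!\exp((\ln2+\eps/2-o(1))s)$.
If $d\ge\dc+\eps$, then $\E Z\le k!\exp((\ln2-\eps/2+o(1))s)$.
\item If $d\le3k\ln k$, then a profile drawn from $\nu$ is balanced with probability $1-O(1/k)$.
If also $d>0$, then $\E_\nu\sum_i(a_i-s)^2=O(kn/d)$.
\end{enumerate}
\end{proposition}

We deal with one balanced profile $a$ at a time, and all estimates will be uniform in $a$.
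Let $\cP$ be the set of unordered partitions of $[n]$ with class sizes $a$.
A partition is \emph{proper} in a graph if its classes are independent sets.
Put $F=\sum_i\binom{a_i}2$ and $\theta=F/N$, so that $\theta\sim1/k$.

It is easier to work with independent edges.
For $p=o(1)$ and $\sigma\in\cP$, let $\pr_\sigma$ be the law of the graph in which each pair joining two classes of $\sigma$ is an edge with probability $p/(1-\theta)$, independently, and there are no other edges.
Let $L_\sigma$ be the density of $\pr_\sigma$ with respect to $G(n,p)$, and let
\[
L=|\cP|^{-1}\sum_{\sigma\in\cP}L_\sigma .
\]
We choose $p$ somewhat larger than $m/N$, depending on $a$.

\begin{proposition}\label{Prop_p}
Let $d\le\dc-\eps$. There is a set of balanced profiles of $\nu$-measure $1-O(1/k)$, for each of which there is a $p$ with
\[
ps\ge1,\qquad np=\Theta(d+k),\qquad pN\ge m+\Omega(n),\qquad p\Delta=o(1),
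\]
such that one of the following holds.
\begin{description}
\item[Low regime] $ps\le\ln k+2$.
\item[High regime] $ps=2\ln k+o(1)$ and $\Delta=O(\sqrt s)$. Moreover, for all $\sigma\in\cP$ and all $G$ with at most $pN+\eps n/100$ edges,
\begin{equation}\label{eqLmax}
L_\sigma(G)\le|\cP|\exp(-(\ln2+\eps/8)s).
\end{equation}
\end{description}
\end{proposition}

This is also proved in Section~\ref{Sec_first}. Fix such $a$ and $p$, and put
\[
\gamma=\frac p{(1-p)(1-\theta)^2},\qquad\eta=\frac{(np)^{3/2}}{k^2}.
\]
Then $\gamma s=ps+o(1)$ and $\eta^2=(ps)^3/k\ge1/k$.

For a pair $e$ of vertices let $G_e$ indicate that $e$ is an edge.
Let $X^\sigma_e=1-\theta$ if $e$ lies inside a class of $\sigma$, and $X^\sigma_e=-\theta$ otherwise.
For a set $H$ of pairs put $\chi_H=\prod_{e\in H}(G_e-p)/\sqrt{p(1-p)}$.
These functions are orthonormal under $G(n,p)$, and $L_\sigma=\prod_e(1-\sqrt\gamma X_e^\sigma\chi_{\{e\}})$.
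With $\sigma$ uniform in $\cP$ we therefore have
\begin{equation}\label{eqFourier}
L=\sum_H(-\sqrt\gamma)^{|H|}\varphi(H)\chi_H,\qquad\varphi(H)=\E\prod_{e\in H}X^\sigma_e .
\end{equation}
If $H$ is a triangle, then multiplying out gives
\begin{equation}\label{eqTriangle}
\varphi(H)=(1-3\theta)\sum_i\frac{(a_i)_3}{(n)_3}+2\theta^3\sim k^{-2}.
\end{equation}
Furthermore, the expectation of $L_\sigma L_\tau$ under $G(n,p)$ equals
\[
R=R(\sigma,\tau)=\prod_e\left(1+\gamma X_e^\sigma X_e^\tau\right).
\]

Let $A_1,\ldots,A_k$ and $B_1,\ldots,B_k$ be the classes of $\sigma$ and $\tau$.
Their \emph{overlap} is the matrix with entries $\rho_{ij}=|A_i\cap B_j|$.
An entry is \emph{large} if it exceeds $h$, and $J=J(\sigma,\tau)$ is the number of large entries.
We call $\sigma,\tau$ \emph{separated} if every large entry is at least $s-2h$.
In that case no row or column has two large entries.
In Section~\ref{Sec_second} we prove the following.

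\begin{proposition}\label{Prop_second}
Let $\sigma,\tau\in\cP$ be independent and uniform.
\begin{enumerate}
\item In both regimes, $\E[R;J=0]\le1+(1/6+o(1))\eta^2$.
\item In the low regime, $\E[R;J>0]\le\eul^{-\Omega(s)}$.
\item In the high regime, $\E[R;\sigma,\tau\text{ separated},\,1\le J\le(1-c)k]\le\eul^{-\Omega(s)}$ for any fixed $c\in(0,1)$.
\end{enumerate}
\end{proposition}

The other pairs in the high regime are removed by truncation.
Given $c$, call $\sigma\in\cP$ \emph{tame} in $G$ if
\begin{description}
\item[T1] $G$ has at most $pN+\eps n/100$ edges,
\item[T2] every proper $\tau\in\cP$ is separated from $\sigma$, and
\item[T3] at most $\exp((\ln2+\eps/10)s)$ proper $\tau\in\cP$ satisfy $J(\sigma,\tau)>(1-c)k$.
\end{description}

\begin{proposition}\label{Prop_tame}
There is a constant $c\in(0,1)$ such that in the high regime $\pr_\sigma[\sigma\text{ is tame}]=1-n^{-\omega(1)}$.
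\end{proposition}

The proof is in Section~\ref{Sec_cluster}.
Let $\tT=\sum_H\prod_{e\in H}(G_e-p)$, where $H$ ranges over the triangles of the complete graph.

\begin{corollary}\label{Cor_binomial}
Under $G(n,p)$ we have $\E|L-1+\tT/k^2|=o(\eta)$.
\end{corollary}
\begin{proof}
In the low regime let $L'=L$.
In the high regime let $L'=|\cP|^{-1}\sum_\sigma L_\sigma\mathbf 1\{\sigma\text{ tame}\}$.
Then $0\le L'\le L$ and $\E[L-L']\le n^{-\omega(1)}$. We claim that
\begin{equation}\label{eqSecond}
\E L'^2\le1+(1/6+o(1))\eta^2 .
\end{equation}
In the low regime this follows from parts (1) and (2) of Proposition~\ref{Prop_second}.
In the high regime, write $L'^2$ as a sum over pairs $\sigma,\tau$.
By {\bf T2} only separated pairs contribute.
Parts (1) and (3) of Proposition~\ref{Prop_second} cover those with $J\le(1-c)k$.
By {\bf T1}, {\bf T3} and~\eqref{eqLmax}, the others contribute at most $\E L'\cdot\exp((\eps/10-\eps/8)s)$.
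This proves~\eqref{eqSecond}.

Let $g=1-\tT/k^2$.
By orthogonality, \eqref{eqFourier} and~\eqref{eqTriangle}, both $\E g^2$ and $\E[Lg]$ equal $1+(1/6+o(1))\eta^2$.
Since $|g|\le n^3$, so does $\E[L'g]$.
Now~\eqref{eqSecond} gives $\E(L'-g)^2=o(\eta^2)$, and the assertion follows.
\end{proof}

Next we return to $G(n,m)$.

\begin{corollary}\label{Cor_uniform}
In $G(n,m)$ we have $\Var T=O((np)^3)$ and $\E|Z_a/\E Z_a-1+(T-\E T)/k^2|=o(\eta)$.
\end{corollary}
\begin{proof}
Order the $N$ pairs at random and let $G_j$ consist of the first $j$ of them.
Let $M$ be an independent $\mathrm{Bin}(N,p)$ variable, so that $G_M$ is distributed as $G(n,p)$.
Let $M^*$ have law $\mathrm{Bin}(N-F,p/(1-\theta))$.
Both have mean $pN$, and $m+\Omega(n)\le pN=O(nk\ln k)$.
So each is smaller than $m$ with probability at most $\exp(-\Omega(s/\ln k))$.

For $j\le N-F$ let $f_j$ be the number of $\sigma\in\cP$ that are proper in $G_j$, divided by its mean.
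Then $(f_j)$ is a martingale, $f_m=Z_a/\E Z_a$, and $\pr[M=j]L(G_j)=\pr[M^*=j]f_j$. Hence
\[
\E[L(G_M)\mid G_m]\ge\pr[M^*\ge m]\,f_m .
\]
As $\E[L(G_M)\mid G_m]$ and $f_m$ both have mean $1$, their $L^1$ distance is at most $2\pr[M^*<m]$.
Thus Corollary~\ref{Cor_binomial} yields
\begin{equation}\label{eqTransfer}
\E\left|f_m-1+k^{-2}\E[\tT(G_M)\mid G_m]\right|=o(\eta).
\end{equation}

By symmetry, the conditional expectation of the summand of $\tT(G_M)$ for a triangle $H$ is a number $\omega_j$ that depends only on $j=|H\cap G_m|$.
We have $\omega_3=1+o(1)$.
For $j\le2$ we have $\omega_j=O(p)$, because a pair outside $G_m$ lies in $G_M$ with probability $O(p)$.
Expand $\omega_j$ in the basis $1,j,\binom j2,\binom j3$ and sum over $H$.
If $P$ denotes the number of two-edge paths in $G_m$, we get
\[
\E[\tT(G_M)\mid G_m]=(1+o(1))(T-\E T)+O(p)(P-\E P),
\]
with deterministic coefficients.
In the same way, the analogue $\widetilde P$ of $\tT$ for two-edge paths satisfies $\E[\widetilde P(G_M)\mid G_m]=(1+o(1))(P-\E P)$.
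Since $\E\widetilde P^2\le n^3p^2$, we obtain $p^2\Var P=o((np)^3)$.
Since $\E\tT^2\le(np)^3$, it follows that $\Var T=O((np)^3)$.
So $\E[\tT(G_M)\mid G_m]$ and $T-\E T$ have $L^2$ distance $o((np)^{3/2})$, and~\eqref{eqTransfer} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm_conc}(1) and Theorem~\ref{Thm_clt}]
We have $Z/\E Z=\sum_a\nu(a)Z_a/\E Z_a$.
Average the bound of Corollary~\ref{Cor_uniform} over the profiles from Proposition~\ref{Prop_p}.
The remaining profiles add $O(1/k)$. Therefore
\begin{equation}\label{eqMain}
\E\left|\frac Z{\E Z}-1+\frac{T-\E T}{k^2}\right|=o\left(\frac{(d+k)^{3/2}}{k^2}\right),\qquad\Var T=O((d+k)^3).
\end{equation}
As $d\le3k\ln k$, this gives Theorem~\ref{Thm_conc}(1).
For $d\ge k$ it gives the first claim of Theorem~\ref{Thm_clt}.
The second claim follows from Theorem~\ref{Thm_Janson}, since $\ln(1+x)\sim x$ as $x\to0$.
\end{proof}

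\begin{proof}[Proof of Theorem~\ref{Thm_tv}]
Under both $\prc$ and $\pun$ the colouring is uniform given the graph.
The graph has density $\mathbf 1\{Z>0\}/\pr[Z>0]$, respectively $Z/\E Z$, with respect to $G(n,m)$. Hence
\[
\dtv(\prc,\pun)=\tfrac12\E|Z/\E Z-1|+O(\pr[Z=0]),
\]
which is $o(1)$ by Theorem~\ref{Thm_conc}(1).
Let $d\ge k$.
By~\eqref{eqMain} and the inequalities of Markov and Chebyshev, $\pr[Z=0]=o(d^{3/2}/k^2)$.
Theorem~\ref{Thm_Janson} and $\Var T=O(d^3)$ give $\E|T-\E T|\sim\sqrt{d^3/(3\pi)}$.
Together with~\eqref{eqMain} this proves the second claim.

Finally, let $d/k\to\infty$.
By Proposition~\ref{Prop_first}(3), $\sum_i(a_i-s)^2=o(n)$ w.h.p.\ under $\pun$, and hence under $\prc$.
For a uniformly random map this sum has mean $n-s$ and variance at most $2n^2/k$.
The conditioning in $\ppl$ is on an event of probability $1-o(1)$, so under $\ppl$ the sum is $(1+o(1))n$ w.h.p.
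\end{proof}

Proposition~\ref{Prop_range} is proved in Section~\ref{Sec_first}, and Theorem~\ref{Thm_conc}(2) in Section~\ref{Sec_cluster}.

\section{The first moment}\label{Sec_first}

A given set of $F\le N-m$ pairs contains no edge of $G(n,m)$ with probability
\begin{equation}\label{eqw}
w_m(F)=\prod_{i=0}^{m-1}\left(1-\frac F{N-i}\right)=\prod_{j=0}^{F-1}\left(1-\frac m{N-j}\right).
\end{equation}
For larger $F$ we put $w_m(F)=0$.
Every map $\sigma$ has $F(\sigma)\ge F_0=n(s-1)/2$, and the average of $F(\sigma)$ is $N/k\le F_0+n/2$.
By Markov's inequality,
\begin{equation}\label{eqSandwich}
\tfrac12k^nw_m(\lfloor F_0+n\rfloor)\le\E Z\le k^nw_m(\lceil F_0\rceil).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{Prop_first} and of~\eqref{eqdc}]
For (1) and~\eqref{eqdc} we only assume $k=o(n/\ln n)$.
If $F=N/k+O(n)$ and $i<m$, then $F/(N-i)=1/k+O(1/n+d/(kn))$.
So $\ln w_m(F)=m\ln(1-1/k)+O(d+d^2/k)$, and~\eqref{eqSandwich} gives the formula in (1).
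For $d\sim3k\ln k$ it shows that $\ln\E Z=-\Omega(n\ln k)$, whence $\dc<3k\ln k$.
Applying it at $m=n\dc/2$ and at $m+1$ yields
\[
n\ln k+\tfrac12n\,\dc\ln(1-1/k)=s\ln2+O(k\ln^2k).
\]
This implies~\eqref{eqdc}, because $-1/\ln(1-1/k)=k-1/2+O(1/k)$.

By~\eqref{eqw}, adding an edge multiplies $\E Z$ by at most $1-F_0/N=1-(1+o(1))/k$. This gives (2).

For (3), draw $\sigma$ as in {\bf UN1}, fix $i\ne j$, and condition on all class sizes other than $a_i,a_j$.
Put $S=a_i+a_j$, $x=(a_i-a_j)/2$ and $\kappa=m/N+2/(S+1)\le3$.
Then $F(\sigma)-x^2$ is constant, and the weight of $x$ is $\binom S{S/2+x}w_m(F(\sigma))$.
For $x\ge0$, passing from $x$ to $x+1$ multiplies the weight by at most
\[
\frac{S/2-x}{S/2+x+1}\left(1-\frac mN\right)^{2x+1}\le\eul^{-\kappa(2x+1)}.
\]
So $|x|$ is stochastically dominated by the modulus of a variable on $\mathbb Z+S/2$ with weights $\eul^{-\kappa x^2}$.
Consequently $\E\exp(\kappa x^2/2)=O(1)$.
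As $\kappa\ge d/n$ and $\sum_i(a_i-s)^2=k^{-1}\sum_{i<j}(a_i-a_j)^2$, the second claim of (3) follows.

Moreover, with probability $1-O(1/k)$ we have $\kappa x^2\le6\ln k$ for all $i,j$ simultaneously.
Apply this to a largest and a smallest class.
First, $a_{\max}-s=O(\sqrt{a_{\max}\ln k})$, so $a_{\max}\sim s$.
Hence $\kappa\ge(d+k)/(2n)$, and $a_{\max}-a_{\min}\le\Delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop_p}]
If $np=\Theta(d+k)$, then $p\Delta=O(\ln k/\sqrt s)=o(1)$.
If $d\le\frac12k\ln k$, take all balanced profiles and $p=2(d+k)/n$. This is the low regime.

Suppose that $d>\frac12k\ln k$.
Then $\Delta=O(\sqrt s)$, so there are at most $(k+1)^{2\Delta+1}=\eul^{o(s)}$ balanced profiles.
Discard those with $\nu(a)<\eul^{-\eps s/10}$, which have total measure $\eul^{-\Omega(s)}$.
By Proposition~\ref{Prop_first}(2), each remaining profile satisfies
\[
|\cP|w_m(F)=\nu(a)\E Z/k!\ge\exp((\ln2+\eps/3)s).
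\]
Let $m'$ be the largest integer with $|\cP|w_{m'}(F)\ge\exp((\ln2+\eps/6)s)$, and put $p=m'/N$.
Since $|\cP|\le k^n$ and $w_{m'}(F)\le(1-\theta)^{m'}$, we have $m'=O(nk\ln k)=o(N)$.
In this range each edge multiplies $w$ by $1-(1+o(1))/k$.
Hence $m'\ge m+\Omega(n)$ and $\ln(|\cP|w_{m'}(F))=O(s)=o(n)$.
Stirling's formula gives $\ln|\cP|=n\ln k+o(n)$.
As $F=ns/2+O(n)$, \eqref{eqw} gives
\[
\ln w_{m'}(F)=-pF(1+O(p+1/k))=-pns/2+o(n).
\]
Thus $ps=2\ln k+o(1)$, and in particular $np=\Theta(d+k)$.

It remains to check~\eqref{eqLmax}.
If $\sigma$ is proper in $G$, then $L_\sigma(G)$ depends only on the number of edges.
Each further edge multiplies it by $(1-p)/(1-\theta-p)\in[1,\eul^{2/k}]$.
At $m'$ edges its value is
\[
\frac{\pr[\mathrm{Bin}(N-F,p/(1-\theta))=m']}{\pr[\mathrm{Bin}(N,p)=m']\,w_{m'}(F)}\le\frac{N+1}{w_{m'}(F)},
\]
because $m'$ is the mode of $\mathrm{Bin}(N,p)$.
Since $1/6-1/50>1/8$, \eqref{eqLmax} follows.
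\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop_range}]
Here $\ln k=o(s)$ and $s=o(\ln^2k)$.
Put $\beta=-\ln(1-m/N)$, so $\beta=O(\ln k/s)=o(1)$.
By~\eqref{eqw}, for $F=O(N/k)$ we have
\begin{equation}\label{eqbeta}
w_m(F+1)/w_m(F)=\exp(-\beta(1+O(1/k))).
\end{equation}
With $n\dc/2+1$ edges the expected number of colourings is at most $k!\,2^s=\eul^{o(n)}$, and passing to this number of edges changes $\beta$ by $O(1/n)$.
So~\eqref{eqSandwich} and~\eqref{eqbeta} give $\beta s\ge2\ln k-o(1)$.

Let $\ell=\lceil4/\beta\rceil$. Then $\ell=O(s/\ln k)=o(\ln k)$.
The expected number of independent sets of size $b=\lfloor s+\ell\rfloor+1$ is at most $\exp(b(1+\ln k-\beta(b-1)/2))=o(1)$.
So w.h.p.\ the vector of class sizes of every colouring lies in the set $\mathcal A$ of vectors with all entries at most $s+\ell$.
By Markov's inequality it suffices to show that $\pun[\mathcal A]=o(1)$.

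A vector in $\mathcal A$ has at least $k/2$ entries in $[s-\ell,s+\ell]$.
Choose two of them, which can be done in at least $k^2/5$ ways.
Add $3\ell$ to the first and subtract $3\ell$ from the second.
By~\eqref{eqbeta} this multiplies the probability of the vector by at least $\exp(-O(\ell^2/s+\beta\ell^2))=k^{-o(1)}$.
The new vector has exactly one entry above $s+\ell$, so it arises in at most $k$ ways.
Hence $\pun[\mathcal A]\le k^{-1+o(1)}$.
\end{proof}

\section{The second moment}\label{Sec_second}

In this section we prove Proposition~\ref{Prop_second}.
Let $a$ and $p$ be as in Proposition~\ref{Prop_p}, and let $\sigma,\tau\in\cP$ be independent and uniform. Put
\[
Q=\sum_{i,j}\binom{\rho_{ij}}2,\qquad y=\sum_eX_e^\sigma X_e^\tau=Q-\theta^2N=Q-\E Q.
\]
Then $0\le R\le\eul^{\gamma y}$.

\subsection{Small subgraphs}
Among the terms of low degree in~\eqref{eqFourier}, only the triangles matter.

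\begin{lemma}\label{Lem_low}
If $3\le D=O(\ln^2k)$, then $\sum_{|H|\le D}\gamma^{|H|}\varphi(H)^2=1+(1/6+o(1))\eta^2$.
\end{lemma}
\begin{proof}
Fix $\sigma$ and regard $X=X^\sigma$ as a symmetric $n\times n$ matrix with zero diagonal.
The number $\theta(n-1)+1$ is the average size of the class containing a random vertex. Hence
\begin{equation}\label{eqX}
|X_{uu'}|\le1,\qquad\sum_{u'}|X_{uu'}|\le3s,\qquad\Big|\sum_{u'}X_{uu'}\Big|\le2\Delta,\qquad\sum_{u,u'}X_{uu'}=0 .
\end{equation}
The empty set contributes $1$, and single edges contribute $0$.
By~\eqref{eqTriangle}, triangles contribute $(1/6+o(1))\eta^2$.
For a two-edge path,
\[
(n)_3\,\varphi(H)=\sum_u\Big(\sum_{u'}X_{uu'}\Big)^2-\sum_{u,u'}X_{uu'}^2=O(ns\ln k).
\]
So these paths contribute $O((ps)^2\ln^2k/n)=o(\eta^2)$.

Now let $H$ have $r\le D$ edges, covering $v\ge4$ vertices.
For a multigraph $K$ let $\hom(K)$ be the sum of $\prod_{uu'\in E(K)}X_{\phi(u)\phi(u')}$ over all maps $\phi:V(K)\to[n]$.
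The quantity $(n)_v\varphi(H)$ is the corresponding sum for $H$ over injective maps.
By M\"obius inversion on the partition lattice, it is a linear combination of the numbers $\hom(H')$, where $H'$ is obtained from $H$ by identifying vertices.
The absolute values of the coefficients sum to $v!$.
If $H'$ has a loop, or a component that is a single edge, then $\hom(H')=0$.

Otherwise each component of $H'$ has at least two edges.
It therefore comes from at least three vertices of $H$, so there are at most $v/3$ components.
Let $K$ be a component with $v_K$ vertices, $r_K$ edges and $l$ vertices of degree one.
Sum out these $l$ vertices first, and then keep only a spanning tree of the rest. By~\eqref{eqX},
\[
|\hom(K)|\le n(3s)^{v_K-l-1}(2\Delta)^l\le k\,(16\sqrt{\ln k})^{v_K}s^{v_K-l/2}.
\]
Counting degrees shows that $v_K-l/2\le\min(r_K,v_K)$.
Since $v\le2D=k^{o(1)}$ and $(n)_v\ge(n/\eul)^v$, we obtain $|\varphi(H)|\le n^{-v}k^{v/3+o(v)}s^{\min(r,v)}$.
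As $n=ks$ and $\gamma s=O(\ln k)$,
\[
n^v\gamma^r\varphi(H)^2\le k^{-v/3+o(v)}\gamma^rs^{\min(r,v)}\le k^{-v/3+o(v)}\gamma^{\max(r-v,0)}.
\]
There are at most $n^v\binom{v^2}r$ such sets $H$.
Moreover, $\gamma v=O(\ln^3k/s)=o(\ln k)$, so
\[
\sum_r\binom{v^2}r\gamma^{\max(r-v,0)}\le2(v^2+1)^v(1+\gamma)^{v^2}=k^{o(v)}.
\]
The total contribution of $v\ge4$ is thus at most $k^{-4/3+o(1)}=o(\eta^2)$.
\end{proof}

\subsection{An exponential moment}
We need slightly more general overlap matrices.
Take two partitions of a set of $n'\le n$ points into $k$ classes, of sizes $0\le a_i',b_j'\le s+\Delta$.
Permute the second one uniformly at random, and define $\rho$ and $Q$ as before.
A given matrix $\rho$ with these margins has probability
$\prod_ia_i'!\prod_jb_j'!/(n'!\prod_{i,j}\rho_{ij}!)$.

Suppose that we prescribe values $x_{ij}$ in some of the cells, with row sums $u_i$, column sums $v_j$ and total $U$. Put
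\begin{equation}\label{eqW}
W=\frac{\prod_i(a_i')_{u_i}\prod_j(b_j')_{v_j}}{(n')_U\prod x_{ij}!}\le\prod\frac{(4\eul s^2/n')^{x_{ij}}}{x_{ij}!}.
\end{equation}
For a matrix with these values, its \emph{residual matrix} is obtained by replacing them with zeros.
The probability of the matrix equals $W$ times the probability of its residual matrix under the margins $a_i'-u_i$, $b_j'-v_j$.
In particular, the prescribed values occur with probability at most $W$.

With $\alpha=\sum_ia_i'^2/n'$ and $\beta=\sum_jb_j'^2/n'$ we have
\begin{equation}\label{eqEQ}
2\E Q=(\alpha-1)(\beta-1)\frac{n'}{n'-1}\le\alpha\beta .
\end{equation}
Let $\Gamma=\alpha\beta-(n'/k)^2$, so that $0\le\Gamma\le4s^2$.
Finally, let
\[
\iota(x)=\min(x,h),\qquad q(x)=\sum_{i=0}^{x-1}\iota(i),\qquad\tQ=\sum_{i,j}q(\rho_{ij}).
\]
Then $\tQ\le Q$, with equality if no entry is large.

\begin{lemma}\label{Lem_mgf}
If $n'=\Omega(n)$ and $|t|=O(\ln k/s)$, then $\ln\E\exp(t(\tQ-\E Q))\le O((1+\Gamma/n)\ln^2k)$.
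\end{lemma}
\begin{proof}
Put $\mu=n'/k^2$, so $\mu=\Theta(s/k)$ and $k\mu\le s$.
Choose a constant $C_1\ge1$ with $4\eul s^2/n'\le C_1\mu$, and let $x_0=\max(1,6C_1\mu)\le h$. Define
\[
S=\sum_{i,j}(\iota(\rho_{ij})-\mu)^2,\qquad B=\sum_{i,j:\,\rho_{ij}>x_0}\rho_{ij}\,\iota(\rho_{ij})^2 .
\]
We apply~\eqref{eqBG} to $f=t\tQ$.
Transposing a point of cell $(i,j)$ with a point of cell $(i',j')$ leaves $\tQ$ unchanged if $i=i'$ or $j=j'$.
Otherwise $\tQ$ changes by
\[
(\iota(\rho_{ij'})-\mu)+(\iota(\rho_{i'j})-\mu)-(\iota(\rho_{ij}-1)-\mu)-(\iota(\rho_{i'j'}-1)-\mu).
\]
A given cell plays the role of $(i,j')$ for at most $4s^2=O(\mu n')$ pairs of points.
It plays the role of $(i,j)$ for at most $\rho_{ij}n'$ pairs. Hence
\[
V\le O(t^2)\Big(\mu S+\sum_{i,j}\rho_{ij}(\iota(\rho_{ij}-1)-\mu)^2\Big).
\]
In the last sum, a cell with entry $x$ contributes at most $\mu^2$ if $x\le1$, and at most $x\iota(x)^2$ if $x>x_0$.
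If $2\le x\le x_0$, it contributes at most $2x(x-\mu)^2+x^2=O(\mu(x-\mu)^2+\mu^2)$.
So for some constant $C$,
\begin{equation}\label{eqV}
2V\le Ct^2(s^2+\mu S+B).
\end{equation}

Next, $(\iota(x)-\mu)^2\le2q(x)+x-2\mu x+\mu^2$ for all integers $x\geq0$.
Indeed, equality holds for $x\le h$, and the right side increases from then on.
Summing over the cells and using~\eqref{eqEQ}, we get
\begin{equation}\label{eqS}
S\le2\tQ+n'-(n'/k)^2\le2(\tQ-\E\tQ)+n+\Gamma .
\end{equation}

To deal with $B$, write $\exp(2Ct^2B)$ as a product over the cells of factors $1+(\text{non-negative term})$, and multiply out.
By~\eqref{eqW} and the inequality $\eul^z-1\le z\eul^z$,
\[
\E\eul^{2Ct^2B}\le\Big(1+\sum_{x>x_0}\frac{(C_1\mu)^x}{x!}\big(\eul^{2Ct^2x\iota(x)^2}-1\big)\Big)^{k^2}
\le\exp\Big(2Ct^2k^2\sum_{x>x_0}x^3\zeta_x^x\Big),
\]
where $\zeta_x=\eul C_1\mu\exp(2Ct^2\iota(x)^2)/x$.
Since $th=O(1)$, we have $\zeta_x=O(\mu/x)$.
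Also $\zeta_x\le1/2$ for all $x>x_0$.
For $x\le s/\ln^2k$ this holds because $tx=o(1)$ and $\eul/6<1/2$, and for larger $x$ because $\mu/x=o(1)$.
As $x\ge2$ in the sum, $x^3\zeta_x^x=O(\mu^2x2^{-x})$. Therefore
\begin{equation}\label{eqB}
\ln\E\eul^{2Ct^2B}=O(t^2s^2).
\end{equation}

Let $\psi(t)=\ln\E\exp(t(\tQ-\E\tQ))$, and note that $\mu n\le s^2$.
Combining \eqref{eqBG} and \eqref{eqV}--\eqref{eqB} with the Cauchy--Schwarz inequality yields
\[
\psi(\pm t)\le O(t^2(s^2+\mu\Gamma))+\tfrac12\psi(4Ct^2\mu).
\]
The function $\psi$ is non-decreasing on $[0,\infty)$, and $4Ct^2\mu\le|t|$ because $|t|\mu=O(\ln k/k)$.
So $\psi(|t|)$, and then also $\psi(-|t|)$, is $O(t^2(s^2+\mu\Gamma))=O((1+\Gamma/n)\ln^2k)$.
Finally, \eqref{eqW} gives $0\le\E Q-\E\tQ\le k^2\sum_{x>h}x^2(\eul C_1\mu/x)^x\le\eul^{-\Omega(s)}$.
\end{proof}

The bound in Lemma~\ref{Lem_mgf} is always $o(s)$, as $\Gamma/n\le4s/k$.
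For the overlap of $\sigma$ and $\tau$ themselves we have $\alpha=\beta\le s+\Delta^2/s$, so $\Gamma\le3\Delta^2=O(n)$.
Hence for $0\le t=O(\ln k/s)$,
\begin{equation}\label{eqmgf}
\E[\eul^{t|y|};J=0]\le\eul^{O(\ln^2k)}\qquad\text{and}\qquad\E\eul^{-ty}\le\eul^{O(\ln^2k)}.
\end{equation}

\subsection{Large entries}

\begin{lemma}\label{Lem_large}
Let $0\le t\le\gamma$.
\begin{enumerate}
\item If $ts\le\frac32\ln k$, then $\E[\eul^{ty};J>0]\le\eul^{-\Omega(s)}$.
\item For any fixed $c\in(0,1)$ we have $\E[\eul^{ty};\sigma,\tau\text{ separated},\,1\le J\le(1-c)k]\le\eul^{-\Omega(s)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix the positions and the values $x_1,\ldots,x_j$ of the large entries, and let $U$ be their sum.
Define $W$ by~\eqref{eqW} with $n'=n$.
Let $Q'$ and $\tQ'$ refer to a random matrix with the residual margins.
The contribution of this choice to $\E\eul^{ty}$ is at most
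\begin{equation}\label{eqChoice}
W\cdot\prod_{l=1}^j\eul^{tx_l^2/2}\cdot\E\exp(t(\tQ'-\E Q)).
\end{equation}
By~\eqref{eqEQ}, $2\E Q'\le(s+\Delta)^2$ and $2\E Q\ge(s-1)^2$.
Since $t(\Delta+1)=o(1)$, Lemma~\ref{Lem_mgf} shows that the last factor in~\eqref{eqChoice} is at most $\eul^{o(s)}$ whenever $n-U=\Omega(n)$.

(1) If $U>n/2$, the last factor is at most $\eul^{thn}\le\eul^{O(U)}$.
So in all cases it is at most $\eul^{o(s)+O(U)}$.
A large entry $x$ satisfies $24s/\ln k<x\le s+\Delta$, whence
\[
\frac{(4\eul s^2/n)^x}{x!}\,\eul^{tx^2/2+O(x)}\le\left(\frac{O(\ln k)}k\,k^{3/4}\right)^x\le k^{-x/5}\le\eul^{-4s}.
\]
Summing over all non-empty choices gives at most $\eul^{o(s)}((1+2s\eul^{-4s})^{k^2}-1)\le\eul^{-\Omega(s)}$.

(2) Now the large entries lie in distinct rows and columns, and each is $(1+o(1))s$.
In particular $U\le(1-c/2)n$.
An entry $x$ in cell $(i,i')$ contributes the factor $\binom{a_i}x\binom{a_{i'}}xx!=(s/\eul)^x\eul^{o(s)}$ to $(n)_UW$.
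Also $\eul^{tx^2/2}\le k^x\eul^{o(s)}$, because $t(s+\Delta)\le2\ln k+o(1)$. Finally,
\[
\ln\frac{(n)_U}{n^U}\ge\int_0^U\ln(1-z/n)\,\mathrm dz\ge-U+U(1-U/n).
\]
Thus~\eqref{eqChoice} is at most $\exp(-U(1-U/n)+o(js))\le\exp(-cjs/3)$.
There are at most $(2sk^2)^j=\eul^{o(js)}$ choices with $j$ large entries. Summing over $j\ge1$ proves the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{Prop_second}}
Parts (2) and (3) follow from $R\le\eul^{\gamma y}$ and Lemma~\ref{Lem_large}.
For part (1), put $\xi_e=X_e^\sigma X_e^\tau$ and write
\[
\Pi(z)=\prod_e(1+z\xi_e)=\sum_{r\ge0}\Pi_rz^r,\qquad R_D=\sum_{r\le D}\Pi_r\gamma^r .
\]
Then $R=\Pi(\gamma)$, and $\E R_D$ is the sum in Lemma~\ref{Lem_low}.
We have $\sum_e\xi_e^2\le Q+2F\theta^2+N\theta^4\le|y|+O(s^2)$.
Since $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$ for complex $w$, it follows that
\begin{equation}\label{eqPi}
|\Pi(z)|\le\exp\left(\tfrac43|z||y|+O(\ln^2k)\right)\qquad\text{for }|z|\le2\gamma .
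\end{equation}
Cauchy's estimate on the circle $|z|=2\gamma$ gives $|R-R_D|\le2^{-D}\exp(3\gamma|y|+O(\ln^2k))$.
By~\eqref{eqmgf} we can therefore choose $D=O(\ln^2k)$ so that
\[
\E[|R-R_D|;J=0]\le k^{-2}.
\]
Cauchy's estimate on the circle $|z|=\gamma/4$ gives $|R_D|\le\exp(\gamma|y|/3+O(\ln^2k))$ for this $D$.
By~\eqref{eqmgf} and Lemma~\ref{Lem_large}(1), applied with $t=\gamma/3$ and with $t=0$,
\[
\E[\eul^{\gamma|y|/3};J>0]\le\E[\eul^{\gamma y/3};J>0]+\left(\E\eul^{-2\gamma y/3}\,\pr[J>0]\right)^{1/2}\le\eul^{-\Omega(s)}.
\]
As $\ln^2k=o(s)$, we conclude that $\E[R;J=0]\le\E R_D+k^{-2}+\eul^{-\Omega(s)}$.
Lemma~\ref{Lem_low} and $\eta^2\ge1/k$ complete the proof.\qed

\section{The cluster size}\label{Sec_cluster}

Until Section~\ref{Sec_converse} we are in the high regime and work under $\pr_\sigma$, where $\sigma$ has classes $A_1,\ldots,A_k$.
We will use that $\Delta\ln k=o(s)$, that $\Delta\le h$, and that $p(s-2h)\ge2\ln k-100$.
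A set of $r$ pairs, each joining two classes of $\sigma$, contains no edge with probability at most $\eul^{-pr}$.

\subsection{Separation}

\begin{lemma}\label{Lem_sep}
Condition {\bf T2} holds with probability $1-\eul^{-\Omega(s)}$.
\end{lemma}
\begin{proof}
If {\bf T2} fails, then there is an independent set $B$ of size $b\in[s-\Delta,s+\Delta]$ such that $h<|B\cap A_l|<b-h$ for some $l$.
Write $|B\cap A_i|=x_ib$ and $I=\{i:x_i\ge2/\ln k\}$.
Then $l\in I$ and $bx_l(1-x_l)\ge12s/\ln k$.
There are $n^{O(\ln k)}=\eul^{o(s)}$ choices of $b$, $I$ and $(x_i)_{i\in I}$.
Fix one, and let $b'=b(1-\sum_{i\in I}x_i)$.
The number of corresponding sets $B$ is at most
\[
\binom n{b'}\prod_{i\in I}\binom{a_i}{x_ib}\le\eul^sk^{b'}\prod_{i\in I}(2\eul/x_i)^{x_ib}.
\]
Each is independent with probability at most $\exp(-\frac12pb^2(1-\sum_ix_i^2))$.
Here $pb/2=\ln k+o(1)$ and $\sum_{i\notin I}x_i^2\le2/\ln k$.
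So the logarithm of the expected number of independent ones is at most
\[
5s+b\sum_{i\in I}x_i\big(\ln(1/x_i)-(1-x_i)\ln k\big).
\]
For $i\in I$ we have $\ln(1/x_i)\le(1-x_i)/x_i\le\frac12(1-x_i)\ln k$.
The last display is thus at most $5s-\frac12bx_l(1-x_l)\ln k\le-s$.
\end{proof}

A \emph{move} is a pair $(v,i)$ with $v\notin A_i$. Performing it transfers $v$ to class $i$.

\begin{lemma}\label{Lem_near}
There are constants $C>1$ and $c\in(0,1)$ such that the following holds with probability $1-\eul^{-\Omega(s)}$.
Every proper $\tau\in\cP$ that is separated from $\sigma$ and has $J(\sigma,\tau)>(1-c)k$ arises from $\sigma$ by at most $2Cs$ moves of distinct vertices, which leave at least $s-2h$ vertices of each class in place.
\end{lemma}
\begin{proof}
Let $\tau$ be separated from $\sigma$.
Number its classes $B_i$ so that the large entries are $\rho_{ii}$, $i\in I$. Put
\[
r=k-|I|,\qquad x=\sum_{i\in I}|A_i\setminus B_i|,\qquad z=\sum_{i\in I}|B_i\setminus A_i|,\qquad u=\sum_{i\notin I}|B_i| .
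\]
Then $u\ge rs/2$.
Since $z-x=\sum_{i\notin I}(|A_i|-|B_i|)$, we also have $|z-x|\le2r\Delta\le u$.

To specify $\tau$, choose $I$, then the $x$ vertices that leave the classes $A_i$ with $i\in I$, and then the new classes of the $z+u$ vertices outside $\bigcup_{i\in I}(A_i\cap B_i)$.
So at most $k^r\binom nx2^{z+u}k^zr^u$ partitions have the parameters $r,x,z,u$.
For each of them, at least $(z+u/2)(s-2h)$ pairs lie inside a class of $\tau$ but not of $\sigma$.
Hence $\tau$ is proper with probability at most $\eul^{100(z+u)}k^{-2z-u}$.
Now $\binom nx\le k^x(\eul s/x)^x$ and $k^{r+x-z}\le k^{r(1+2\Delta)}\le\eul^u$.
So for an absolute constant $C>1$, the expected number of proper $\tau$ with these parameters is at most
\begin{equation}\label{eqNear}
(Cs/x)^x\,(Cr/k)^u .
\end{equation}

Take $c=1/(3C)$.
The first factor in~\eqref{eqNear} is at most $\eul^{Cs}$, and $r\mapsto(Cr/k)^r$ decreases on $[1,ck]$.
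So for $1\le r\le ck$, \eqref{eqNear} is at most $\eul^{Cs}(C/k)^{s/2}\le\eul^{-s}$.
For $r=0$ and $x>2Cs$ it is at most $2^{-2Cs}$.
There are $n^{O(1)}$ choices of the parameters.
Thus with probability $1-\eul^{-\Omega(s)}$ every proper separated $\tau$ with $r<ck$ has $r=0$ and $x\le2Cs$.
\end{proof}

\subsection{Proof of Proposition~\ref{Prop_tame}}
By the Chernoff bound, {\bf T1} fails with probability $\exp(-\Omega(s/\ln k))$.
In view of Lemmas~\ref{Lem_sep} and~\ref{Lem_near}, it remains to count the proper $\tau$ that arise from $\sigma$ as described in Lemma~\ref{Lem_near}.

Call a move $(v,i)$ \emph{free} if $v$ has no neighbour in $A_i$.
Call two moves $(v,i)$ and $(v',i')$ \emph{linked} if $vv'$ is an edge and
\begin{equation}\label{eqLink}
v'\in A_i\quad\text{or}\quad v\in A_{i'} .
\end{equation}
If $(v,i)$ is a move of a proper $\tau$, then every neighbour of $v$ in $A_i$ is moved as well, by a move linked to $(v,i)$.
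So the moves of $\tau$ that are linked to no other move of $\tau$ are free.
The remaining ones form a set $\mathcal M$ with the following properties.
\begin{itemize}
\item $\mathcal M$ consists of at most $2Cs$ moves of distinct vertices. Let $V(\mathcal M)$ be the set of these vertices.
\item Each move in $\mathcal M$ is linked to another move in $\mathcal M$.
\item For $(v,i)\in\mathcal M$, the set $A_i\setminus V(\mathcal M)$ has at least $s-2h$ elements and contains no neighbour of $v$.
\end{itemize}
Let $Y$ be the number of sets with these properties, including the empty set, and let $\Phi$ be the number of free moves.
Then the number of $\tau$ in question is at most $2^\Phi Y$.

We have $\E\Phi\le nk\eul^{-p(s-\Delta)}=(1+o(1))s$.
Split the moves $(v,i)$ into two groups, according to whether $i$ is larger or smaller than the index of the class of $v$.
Within each group the events that the moves are free are independent, because they concern disjoint sets of pairs.
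So the Chernoff bound gives $\Phi\le(1+\eps/20)s$ with probability $1-\eul^{-\Omega(s)}$.

To bound $\E Y$, consider ordered tuples of $l$ moves.
By the second property, the links contain a rooted forest on $[l]$ with $j\ge l/2$ edges.
There are at most $\binom ljl^j$ such forests.
Given the forest, there are at most $nk$ choices for the move at each root.
By~\eqref{eqLink} there are at most $2sk+n=3n$ choices for each other move, given its parent.
The $j$ edges are present with probability at most $(2p)^j$.
Independently, the third property holds with probability at most $(\eul^{100}/k^2)^l$.
Since $pl/k=O(\ln k/k)$,
\[
\E Y\le\sum_{l\le2Cs}\frac{(\eul^{100}s)^l}{l!}\sum_{j\ge l/2}\binom lj\left(\frac{6pl}k\right)^j
\le\sum_{l\ge0}\frac{O(s\sqrt{\ln k/k})^l}{l!}=\eul^{o(s)}.
\]
By Markov's inequality, $Y\le\eul^{\eps s/20}$ with probability $1-\eul^{-\Omega(s)}$.
If both bounds hold, then $2^\Phi Y\le\exp((\ln2+\eps/10)s)$, which gives {\bf T3}.\qed

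\subsection{Proof of Theorem~\ref{Thm_conc}(2)}\label{Sec_converse}
Let $d\ge\dc+\eps$.
By Proposition~\ref{Prop_first}(2), $\E Z\le k!\exp((\ln2-\eps/3)s)$.
A $k$-colourable graph on $n\ge k$ vertices has at least $k!$ colourings.
So if $\E Z\le k!\,\eul^{-s}$, then $Z=0$ w.h.p.
We may thus assume that $\ln(\E Z/k!)=O(s)$.
Since $\E Z$ decreases in $m$, Proposition~\ref{Prop_first}(1) then shows that $d/k=2\ln k+o(1)$.

Draw $(G,\sigma)$ from $\pun$.
By Proposition~\ref{Prop_first}(3), $\sigma$ is balanced w.h.p., and we condition on such a $\sigma$.
Let $G^+$ contain each bichromatic pair independently with probability $p^+=(m+n)/(N-F(\sigma))$.
Since $\sqrt m=o(n)$, we can couple the two graphs so that $G\subseteq G^+$ w.h.p.
Moreover, $(1-p^+)^{a_i}\sim k^{-2}$ uniformly in $i$.

Reserve one vertex in each class.
The expected number of free moves of unreserved vertices in $G^+$ is $(1+o(1))s$.
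Splitting them into two groups as above shows that their number is $(1+o(1))s$ w.h.p.
Say that two free moves \emph{conflict} if they move the same vertex, or if they move two adjacent vertices to the same class.
The expected number of conflicts is
\[
O\left((nk^2+n^2kp^+)k^{-4}\right)=O(s\ln k/k)=o(s).
\]
So w.h.p.\ there are $(1-o(1))s$ free moves of unreserved vertices without conflicts.
Performing any subset of them gives a colouring of $G^+$.
These colourings agree on the reserved vertices, so no two of them differ by a permutation of the colours.
Hence w.h.p.\ under $\pun$,
\[
Z_k(G)\ge k!\,2^{(1-o(1))s}\ge\eul^{\eps s/4}\,\E Z .
\]

Under $\pun$ the graph has density $f=Z/\E Z$ with respect to $G(n,m)$.
We have thus shown that $\E[f;f<\eul^{\eps s/4}]=o(1)$.
Since $\E f=1$, Markov's inequality gives $\pr[f>\delta]\le o(1)/\delta+\eul^{-\eps s/4}=o(1)$.\qed

\end{document}
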